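\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Demographic Prisoner's Dilemma without births:\\ the infinite-volume threshold for the donation game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
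\newtheorem{definition}[thm]{Definition}
\newtheorem*{sketch}{Sketch of the proof}
\newtheorem*{Not}{Notations}

\begin{document}
\maketitle

\begin{abstract}
We study the Demographic Prisoner's Dilemma without births on $\Z^d$. Cooperators and defectors start from Poisson configurations of densities $\beta$ and $\rho$, perform independent random walks, accumulate payoffs, and die when ruined. The Mean Field model predicts that rich cooperators survive when $\beta\bR>\rho\bS$, where $\bR$ is the Reward and $-\bS$ the Sucker payoff. We show that in infinite volume a factor $\theta_d\in(1,8]$ appears. It depends only on the dimension and is defined by a self-similar problem for Brownian motion.

If $\beta\bR>\theta_d\rho\bS$, the fraction of individuals who live forever tends to one as the initial wealth grows, for every Temptation and Punishment. If the Punishment is zero, as in the donation game, this is sharp: when $\beta\bR\le\theta_d\rho\bS$ every cooperator dies, whatever the initial wealth and the speed of motion. For zero Punishment we also prove that the transition is discontinuous in every dimension, and that large tori have the same threshold. For positive Punishment we obtain extinction only in the limit where the Punishment tends to zero.
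\end{abstract}

\tableofcontents

\section{Introduction}

Spatial structure is a classical explanation for the survival of cooperators in the prisoner's dilemma \cite{NM}. Epstein \cite{Ep} proposed a demographic version, in which individuals move, add up their payoffs, reproduce when rich and die when ruined. He observed lasting cooperation in simulations, and asked for a mathematical account of how general this persistence is. Gibaud \cite{G16,G17} recast the model as a system of independent random walks. We study this system on the whole lattice. We switch off births, as Gibaud does in his Mean Field analysis.

\begin{Not}
The dimension is $d\ge1$, and $B(x,\ell)$ is the closed Euclidean ball. The letter $C$ denotes constants that may change from line to line.
\end{Not}

The model has the following rules.
\begin{enumerate}
\item Each site of $\Z^d$ starts with independent Poisson numbers of cooperators and defectors, of means $\beta>0$ and $\rho>0$. Nobody changes strategy.
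\item Individuals perform independent simple random walks in continuous time.
\item Everybody starts with wealth $w>0$, and dies when this wealth ceases to be positive.
\item Two living individuals on the same site play at rate $v>0$.
\begin{itemize}
\item Two cooperators each gain $\bR$.
\item A cooperator facing a defector loses $\bS$, and the defector gains $\bT$.
\item When two defectors play, one of them, chosen by a fair coin, loses $2\bP$.
\end{itemize}
We assume $\bT>\bR>0$ and $\bS>\bP\ge0$.
\end{enumerate}
Gibaud takes $\bP>0$. The boundary case $\bP=0$ contains the donation game, where a cooperator pays $\bS$ to give $\bR+\bS$ to its partner and a defector does nothing.

Earlier work on the model includes simulations \cite{Ep,RR} and a reaction-diffusion approximation \cite{DS}. On a fixed torus with a bounded population, Gibaud \cite{G17} proved extinction when $\bS/\bR$ is large, and coexistence with positive probability when $\bR$ and $\bT$ are large. His constants depend on the size of the system. To locate the transition he turned to a Mean Field model, which describes fast motion and large populations over bounded times \cite{G16}. There a living cooperator gains $\bR$ at rate $v\beta\beta_t$ and loses $\bS$ at rate $v\rho\rho_t$, where $\beta_t$ and $\rho_t$ are the surviving fractions of the two types. Replacing these fractions by $1$, he obtained the survival criterion
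\begin{equation}\label{eq:MF}
\beta\bR>\rho\bS.
\end{equation}
For large $w$, condition \eqref{eq:MF} is also sufficient in the nonlinear Mean Field model. Indeed, for small $\eps$ and as long as $\beta_t\ge1-\eps$, the wealth dominates a compound Poisson process with positive drift. Its ruin probability is less than $\eps$ for large $w$, so $\beta_t$ never reaches $1-\eps$.

The question is whether \eqref{eq:MF} describes a large spatial population over an infinite time. It does not, and we find the condition that replaces it.

\begin{thm*}
There is a constant $\theta_d\in(1,8]$, depending only on $d$, with the following properties in the model above.
\begin{itemize}
\item If $\beta\bR>\theta_d\rho\bS$, then for all $v,\bT,\bP$ the densities of immortal cooperators and defectors tend to $\beta$ and $\rho$ as $w\to\infty$.
\item If $\bP=0$ and $\beta\bR\le\theta_d\rho\bS$, then for all $v,w$, almost surely every cooperator dies.
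\item If $\bP=0$, then for all $v,w$ the density of immortal cooperators jumps, at a finite critical value of $\beta$, from $0$ to at least $\theta_d\rho\bS/\bR$.
\end{itemize}
\end{thm*}

The first two statements have counterparts on the torus $(\Z/m\Z)^d$ as $m\to\infty$. If $\beta\bR\le\theta_d\rho\bS$ and $v,w$ are fixed, the density of immortal cooperators also tends to $0$ as $\bP\downarrow0$. Hence $\theta_d$ cannot be lowered in a criterion that is uniform over Gibaud's payoffs. We do not prove extinction for a fixed $\bP>0$, and we do not treat births.

The factor $\theta_d$ comes from the accumulation of wealth. At time $t$ a cooperator owns an amount of order $t$ and has explored a region of diameter $\sqrt t$. A shortage of partners in a region of this size lasts for a time of order $t$, so its cost is comparable to the cooperator's entire savings. The shortage may thus ruin enough visitors to reproduce itself at the next scale. The constant $\theta_d$ is the threshold for the existence of such a self-similar dead zone. Starting one takes a rare fluctuation, which the infinite lattice always provides.

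We know of no earlier theorem on the long-time behavior of this model in infinite volume. Lanchier and Reed \cite{LR} prove a ruin result on $\Z$ for a related system of immobile agents who share coins. In form, our results resemble those for another scale-invariant model, percolation on $\Z$ with $1/|x-y|^2$ connections: the density gap of Aizenman and Newman \cite{AN} and the matching existence results \cite{NS,IN}. Our renormalization tolerates one defect per block at the cost of a summable loss of density, as in \cite{DGT}. We also borrow the idea of critical droplets from bootstrap percolation \cite{vE}, and upper relaxed limits from Barles and Perthame \cite{BP}. For earlier multiscale analysis of Poisson systems of walks, see \cite{KS}.

Section 2 sets up the spatial model, states the results and sketches their proofs. Section 3 introduces the self-similar model that defines $\theta_d$. Sections 4 and 5 contain the proofs.

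\section{Spatial Model}

\subsection{Model}

Particle $i$ follows a walk $X_i$ of total jump rate $d$, so that each coordinate has variance $t$ at time $t$. Any other jump rate reduces to this one by a time change, which only modifies $v$. Dead particles keep walking.

Each pair of particles has an independent Poisson clock of rate $v$, and each ring carries a fair coin designating one of the two. A \emph{meeting} is a ring at which the two particles share a site. It is a \emph{game} if both are alive. Meetings therefore do not depend on wealth. Let $\cF_t$ be generated by the initial configuration and by the walks, clocks and coins up to time $t$.

\begin{definition}
Let $c(t)$ be the expected number of cooperators that start at the origin and are alive at time $t$. The density of immortal cooperators is $c_\infty=\lim_{t\to\infty}c(t)$.
\end{definition}

\begin{lemma}\label{lem:basic}
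The system is well defined, and it is ergodic under translations. Moreover:
\begin{enumerate}
\item[(i)] If $\bP=0$, deleting cooperators at time $0$ can only shorten the lives of the other cooperators. Replacing $\bP=0$ by $\bP>0$ can only lengthen the lives of the cooperators.
\item[(ii)] For fixed $t$, $c(t)$ is continuous in $\beta$, is continuous in $\bP$ at $\bP=0$, and is the limit of the same quantity on $(\Z/m\Z)^d$ as $m\to\infty$.
\end{enumerate}
\end{lemma}

\subsection{Almost sure extinction}

The constant $\theta_d$ is given in Definition \ref{def:theta}.

\begin{thm}\label{thm:ext}
Let $\bP=0$. For all values of the other parameters,
\[
c_\infty=0\qquad\text{or}\qquad c_\infty\ge\theta_d\,\rho\bS/\bR .
\]
In particular, if $\beta\bR\le\theta_d\rho\bS$, then almost surely every cooperator dies.
\end{thm}

\begin{sketch}
Suppose that $c_\infty$ lies in the forbidden interval.
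\begin{enumerate}
\item Call a cooperator doomed at scale $t$ if it spends enough time within distance of order $\sqrt t$ of the origin.
\item If those doomed at the preceding scales are dead, then those doomed at scale $t$ lack partners and die too.
\item Deleting finitely many cooperators starts this induction. Such a deletion cannot change the asymptotic density of survivors, which gives a contradiction.
\end{enumerate}
\end{sketch}

\subsection{Coexistence \emph{ad vitam aeternam}}

\begin{thm}\label{thm:coex}
Let $\beta\bR>\theta_d\rho\bS$ and $v>0$. Then, uniformly in $\bT>\bR$ and $\bP\in[0,\bS)$,
\[
\lim_{w\to\infty}\PP(\text{no particle started at the origin ever dies})=1 .
\]
In particular the densities of immortal cooperators and defectors tend to $\beta$ and $\rho$.
\end{thm}

\begin{sketch}
The Ghost system of \cite{G17} lets everybody play, and agrees with the true system until the first death. In infinite volume deaths occur at once, so we have to follow their consequences.
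\begin{enumerate}
\item Using only walks and meetings, we define decreasing sets of safe particles, which are certainly alive and rich.
\item We prove that an isolated shortage of safe cooperators heals. Otherwise a rescaling would produce a self-similar dead zone, which the hypothesis excludes.
\item A shortage at one scale then requires two distant shortages at the previous scale, so its probability decays quickly.
\end{enumerate}
\end{sketch}

\subsection{Phase transition and large tori}

\begin{cor}\label{cor:jump}
Fix $\rho,\bR,\bS,\bT,v$.
\begin{enumerate}
\item[(i)] Let $\bP=0$. For every $w>0$ there is $\beta_c\in(\theta_d\rho\bS/\bR,\infty)$ such that $c_\infty=0$ for $\beta<\beta_c$, and $c_\infty\ge\theta_d\rho\bS/\bR$ for $\beta\ge\beta_c$. As $w\to\infty$, both $\beta_c$ and the size of the jump tend to $\theta_d\rho\bS/\bR$.
\item[(ii)] For fixed $\beta$ and $w$, $c_\infty$ is continuous in $\bP$ at $\bP=0$. In particular $\lim_{\bP\downarrow0}c_\infty=0$ if $\beta\bR\le\theta_d\rho\bS$.
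\end{enumerate}
\end{cor}

\begin{cor}\label{cor:torus}
Consider the same model on $(\Z/m\Z)^d$.
\begin{enumerate}
\item[(i)] If $\bP=0$ and $\beta\bR\le\theta_d\rho\bS$, then for every $w$ the probability that all cooperators die tends to $1$ as $m\to\infty$.
\item[(ii)] If $\beta\bR>\theta_d\rho\bS$, then for all $\bT$ and $\bP$,
\[
\lim_{w\to\infty}\limsup_{m\to\infty}m^{-d}\,\E(\text{number of particles that ever die})=0 .
\]
\end{enumerate}
\end{cor}

\section{Self-similar model}

\subsection{Reminders on random walks and weak convergence}

Let $p_t$ be the kernel of the walk, and put $p_t(D)=\sum_{x\in D}p_t(x)$. Let $W$ be a standard Brownian motion in $\R^d$, with kernel $\varphi_t$. We use Donsker's theorem, the local limit theorem $\sup_x|t^{d/2}p_t(x)-\varphi_1(x/\sqrt t)|\to0$, and the following standard bounds for $t\ge1$ (see \cite{LL}):
\begin{equation}\label{eq:K}
p_t(x)\le Ct^{-d/2}e^{-|x|/(C\sqrt t)},\qquad
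\PP\Big(\sup_{s\le t}|X(s)-X(0)|\ge\ell\Big)\le Ce^{-\ell/(C\sqrt t)} .
\end{equation}
Rescaled paths belong to the Skorokhod space $D([0,1],\R^d)$, where convergence to a continuous path is uniform. Skorokhod's representation theorem and Fatou's lemma give the following fact.
\begin{itemize}
\item[(F)] Let $\nu_n\to\nu$ weakly, where these are finite measures on a Polish space. Let $\phi_n,\phi$ be measurable and uniformly bounded. Suppose that for $\nu$-almost every $z$, $\limsup\phi_n(z_n)\le\phi(z)$ whenever $z_n\to z$. Then $\limsup\int\phi_n\,d\nu_n\le\int\phi\,d\nu$.
\end{itemize}

\subsection{Definition and intuition}

Let $\Q_{x,t}$ be the law of $(x+W_{t-r})_{0\le r\le t}$, the past of a Brownian particle found at $x$ at time $t$. Write $\Q_x=\Q_{x,1}$. By reversibility, $\Q=\int\Q_x\,dx$ is also Wiener measure with a Lebesgue distributed starting point. For a function $h$ of space and time, define the maximal running average along a path $\omega$ by
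\[
\cA_th(\omega)=\sup_{0<s\le t}\frac1s\int_0^sh(\omega(r),r)\,dr .
\]
For a function $f$ on $\R^d$, we write $\cA f=\cA_1h$ with $h(x,r)=f(x/\sqrt r)$.

\begin{definition}\label{def:theta}
A \emph{profile of level} $a>0$ is a Borel function $f:\R^d\to[0,1]$, not identically zero and tending to $0$ at infinity, such that
\[
f(x)\le\Q_x(\cA f>a)\qquad\text{for all }x\in\R^d .
\]
Let $a_d$ be the supremum of the levels of profiles, and put $\theta_d=1/(1-a_d)$.
\end{definition}

Think of $f(x/\sqrt t)$ as the fraction of dead cooperators near $x$ at time $t$. A cooperator that has seen an average dead fraction $a$ up to a large time $s$ has wealth close to $vs(\beta\bR(1-a)-\rho\bS)$. It is therefore ruined once this average exceeds $1-\rho\bS/(\beta\bR)$. A profile of that level is a dead zone that ruins enough cooperators to maintain itself.

\begin{prop}\label{prop:theta}
We have $1<\theta_d\le8$ for every $d$, and $\theta_d\to1$ as $d\to\infty$.
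\end{prop}

Below the critical level, a dead zone can be chosen to use only a bounded region and a bounded range of scales.

\begin{prop}\label{prop:robust}
Let $0<a<a_d$. There is a nonzero continuous function $g:\R^d\to[0,1]$ with compact support such that, for all small $\eps>0$, the set
\[
O=\Big\{\omega:\ \sup_{\eps^2\le r\le1-\eps}|\omega(r)|<\frac1\eps,\quad
\max_{\eps\le s\le1-\eps}\frac1s\int_{\eps^2}^sg\Big(\frac{\omega(r)}{\sqrt r}\Big)dr>a\Big\}
\]
satisfies $\Q_x(O)\ge g(x)$ for all $x$.
\end{prop}

The set $O$ is open for uniform convergence, and depends only on the path during $[\eps^2,1-\eps]$.

\section{Proofs on the Spatial Model}

We begin with the construction and with a concentration estimate. Both use Mecke's formula: seen from a given particle, the others form independent Poisson systems of walks, of densities $\beta$ and $\rho$ at all times.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
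A chain is a sequence of distinct particles $i_0,\dots,i_k$ with times $t\ge s_1>\dots>s_k$, such that $i_0$ starts at the origin and $i_{l-1}$ meets $i_l$ at time $s_l$. With $\lambda=\beta+\rho$, the expected number of chains of length $k$ is $\lambda(\lambda vt)^k/k!$. By erasing loops, every particle that can influence $i_0$ before time $t$ lies on a chain. The state of $i_0$ is therefore determined by finitely many meetings. This defines the system as a translation-covariant function of independent data, so it is ergodic.

Part (i) follows by induction along these meetings. In each comparison, a cooperator that is alive in the less favorable system is alive and at least as rich in the other.

For continuity in $\beta$, couple the systems by thinning. Almost surely, a small enough change of $\beta$ changes no chain. Likewise, if $\bP$ is small enough, no defector dies at any of the finitely many relevant meetings. Dominated convergence applies in both cases.

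Finally, follow $i_0$ up to time $s_1$ and then follow the chain backwards to time $0$. This traces a random walk of duration at most $2t$. So the expected number of chains whose last particle starts outside $B(0,\ell)$ tends to $0$ as $\ell\to\infty$, both on $\Z^d$ and uniformly on tori. The systems restricted to particles started in $B(0,\ell)$ can be coupled to agree up to time $t$, with probability tending to $1$ as $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X$ be a deterministic path on $[0,t]$, with $t\ge1$. Consider independent walks, started at a given time from deterministic sites or from a Poisson configuration, each with its own clock of rate $v$. Let $N_j$ count the meetings of walk $j$ with $X$ during a given subinterval of $[0,t]$. Let $N_j'\in[0,N_j]$ be a function of the walk, clock and coins of $j$. If $\mathfrak m=\E\sum_jN_j<\infty$, then
\[
\PP\Big(\Big|\sum_jN_j'-\E\sum_jN_j'\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{C\sqrt t\,(\mathfrak m+x)}\Big).
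\]
\end{lemma}

\begin{proof}
Put $G=v\int_0^t\sup_yp_s(y)\,ds\le C\sqrt t$. The Markov property gives $\E\binom{N_j}{l}\le G^{l-1}\E N_j$. There are at most $k!\binom{k-1}{l-1}$ surjections from $k$ points onto $l$ points, so
\[
\E N_j^k\le k!\sum_{l=1}^k\binom{k-1}{l-1}\E\binom{N_j}{l}\le k!\,(1+G)^{k-1}\E N_j .
\]
This is the moment condition of Bernstein's inequality, which applies both to independent sums and to Poisson sums.
\end{proof}

\subsection{Almost sure extinction}

\begin{proof}[Proof of Theorem \ref{thm:ext}]
The last assertion follows from the first, because $c_\infty<\beta$. Since $\bP=0$, defectors never die.

Suppose that $0<c_\infty<\theta_d\rho\bS/\bR$. Choose $a\in(0,a_d)$ with $\bR c_\infty(1-a)<\rho\bS$. Take $g,\eps,O$ from Proposition \ref{prop:robust}, with $\eps$ so small that $\bR c_\infty(1-a)+\bR\beta\eps<\rho\bS$. Let $\kappa$ be the probability that a Brownian path started uniformly in the unit ball lies in $O$. The set $O$ is open, contains a continuous path, and does not constrain times before $\eps^2$, so $\kappa>0$. Fix $t_0$ so large that $c=c(t_0)$ satisfies
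\begin{equation}\label{eq:choice}
\bR c(1-a)+\bR\beta\eps<\rho\bS,\qquad c-c_\infty<\kappa c .
\end{equation}
Let $V$ be the set of cooperators alive at time $t_0$. For $t\ge t_0/\eps^2$, the \emph{doomed} set is
\[
Z_t=\big\{i\in V:\ (X_i(tr)/\sqrt t)_{r\in[0,1]}\in O\big\}.
\]
Given $\cF_{t_0}$, membership in $Z_t$ depends only on the particle's own future walk.

\medskip\noindent\emph{Step 1: the density of cooperators that are not doomed.}
Put
\[
u(x,t)=\sum_{j\in V}\PP(X_j(t)=x,\ j\notin Z_t\mid\cF_{t_0}).
\]
We claim that almost surely, as $t\to\infty$,
\begin{equation}\label{eq:u}
u(x,t)\le c\,\big(1-g(x/\sqrt t)\big)+o(1)\qquad\text{uniformly in }|x|\le\sqrt t/\eps^2 .
\end{equation}
By the ergodic theorem, $\nu_t=t^{-d/2}\sum_{j\in V}\delta_{X_j(t_0)/\sqrt t}$ converges vaguely to $c$ times Lebesgue measure, and $V$ has $O(\ell^d)$ members in $B(0,\ell)$ at time $t_0$. Let $x/\sqrt t\to\xi$. Suppose that $X_j(t_0)/\sqrt t\to y$, and apply the Markov property at time $(1-\eps)t$. The local limit theorem, Donsker's theorem and (F) give
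\[
\limsup t^{d/2}\,\PP(X_j(t)=x,\ j\notin Z_t\mid\cF_{t_0})
\le\E\big[\one_{\{y+W\notin O\}}\,\varphi_\eps(\xi-y-W_{1-\eps})\big].
\]
Integrate against $\nu_t$, using (F) on a large ball and \eqref{eq:K} outside it. By reversibility, $\limsup u(x,t)\le c\,\Q_\xi(O^c)\le c(1-g(\xi))$. Since $g$ is continuous, \eqref{eq:u} follows by compactness.

\medskip\noindent\emph{Step 2: counting meetings.}
By \eqref{eq:K} and the Borel--Cantelli lemma, almost surely for all large integers $n$, the particles that are in $B(0,n)$ at time $t_0$ stay in $B(0,2n)$ during $[t_0,n]$, and no other particle enters $B(0,n/2)$ during that time. Almost surely for large $n$, every $i\in V$ with $|X_i(t_0)|\le n$ also has the following properties.
\begin{itemize}
\item[(a)] For every integer $n'\le n$, its numbers of meetings up to time $n'$ with cooperators and with defectors are within $n^{0.9}$ of $\beta vn'$ and $\rho vn'$.
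\item[(b)] For all integers $t_0/\eps^2\le n'\le n''\le n$, the number of its meetings at a time $r\in[n',n'']$ with a member of $V\setminus Z_r$ is at most $v\int_{n'}^{n''}u(X_i(r),r)\,dr+n^{0.9}$.
\end{itemize}
For (a), apply Mecke's formula and Lemma \ref{lem:conc}. For (b), apply Lemma \ref{lem:conc} conditionally on $\cF_{t_0}$ and $X_i$. At time $t_0$ each site $y$ holds at most $K\log(2+|y|)$ particles, for a finite $\cF_{t_0}$-measurable $K$. Hence $\mathfrak m\le CKn\log n$ when $X_i$ stays in $B(0,2n)$. In both cases the failure probabilities remain summable after the union bounds.

Now let $t$ be large and $i\in Z_t$. Choose $s\in[\eps,1-\eps]$ attaining the maximum in the definition of $O$. For $r\in[\eps^2t,st]$ we have $|X_i(r)|\le\sqrt r/\eps^2$, so \eqref{eq:u} applies along the path. Start from $w$ and credit $i$ with $\bR$ for each meeting with a cooperator before $\eps^2t$, and for each meeting at a time $r\in[\eps^2t,st]$ with a member of $V\setminus Z_r$. Debit $\bS$ for each meeting with a defector up to time $st$. By (a), (b) and $\eps^2\le\eps s$, the balance is at most
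\begin{equation}\label{eq:balance}
vst\,\big(\bR\beta\eps+\bR c(1-a)-\rho\bS\big)+o(t),
\end{equation}
uniformly in $i\in Z_t$. By \eqref{eq:choice}, there is a finite random $t_1\ge t_0/\eps^2$ such that the balance is negative for all $t\ge t_1$ and all $i\in Z_t$.

\medskip\noindent\emph{Step 3: starting the dead zone.}
For an integer $L$, let $\Sigma_L$ be the system with the same walks and clocks, from which the cooperators started in $B(0,L)$ are deleted. We count deleted particles as dead. The sets $V$ and $Z_t$ still refer to the original system. By Lemma \ref{lem:basic}, every cooperator alive in $\Sigma_L$ after time $t_0$ belongs to $V$.

The union of the $Z_t$ for $t\in[t_1,t_1/\eps^2]$ is finite. Choose a random $L$ for which it is entirely deleted. We claim that for every $t\ge t_1$, all members of $Z_t$ are dead in $\Sigma_L$ by time $(1-\eps)t$.

This is clear for $t\le t_1/\eps^2$. Let $t$ be larger, and assume the claim for all $r\in[t_1,(1-\eps)t]$. Then at each time $r\in[\eps^2t,(1-\eps)t]$, the living cooperators of $\Sigma_L$ lie in $V\setminus Z_r$. If $i\in Z_t$ were alive at time $st$, its wealth would be at most the negative balance of Step 2. This proves the claim at $t$, and hence for all $t$ by induction over geometric intervals.

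\medskip\noindent\emph{Step 4: the contradiction.}
For each fixed $L$, the law of $\Sigma_L$ is that of the original system conditioned on an event of positive probability. So almost surely, for all $L$, the positions at time $t_0$ of the immortal cooperators of $\Sigma_L$ have asymptotic density $c_\infty$. For the $L$ of Step 3, these cooperators lie in $V\setminus Z_t$ for all $t\ge t_1$. Therefore, almost surely,
\[
\limsup_{t\to\infty}\frac{\#\{i\in Z_t:|X_i(t_0)|\le\sqrt t\}}{\operatorname{vol}B(0,\sqrt t)}\le c-c_\infty .
\]
The ratio is bounded by a finite $\cF_{t_0}$-measurable variable, so its conditional expectation given $\cF_{t_0}$ obeys the same bound. But $O$ is open, so Donsker's theorem and (F) show that this conditional expectation has lower limit at least $\kappa c$. This contradicts \eqref{eq:choice}.
\end{proof}

\subsection{Coexistence \emph{ad vitam aeternam}}\label{sec:coex}

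Assume $\beta\bR>\theta_d\rho\bS$, that is, $\beta\bR(1-a_d)>\rho\bS$. Choose positive constants $a,\gamma,\eps$ and $\delta<1/10$ such that
\begin{equation}\label{eq:const}
a-2\gamma>a_d,\qquad
\eta:=\beta\bR(1-a)-\rho\bS-(\bR+\bS)\eps>3\delta\bS(\rho+\eps).
\end{equation}
Put $t_k=(1+\delta)^k$, and call $I_k=[t_k,t_{k+1})$ \emph{step} $k$. The construction starts from a large integer $k_0$. Constants below do not depend on $k_0$, $w$, $\bT$ or $\bP$.

\subsubsection{Safe particles}

We \emph{charge} a cooperator $\bS$ at each meeting with a defector. We charge a defector $2\bS$ at each meeting with a defector at which the coin designates it. Charges bound the true losses, and have mean rate $\rho v\bS$ for both types. A particle is \emph{overcharged} in step $k$ if its charges during $I_k$ exceed $(\rho+\eps)v\bS|I_k|$.

We define inductively $\cF_{t_k}$-measurable sets $U_k$ of \emph{safe} particles, and a \emph{deficit} $h$ with values in $[0,1]$. Write $U_k^{\mathrm c}$ for the set of cooperators in $U_k$.
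\begin{enumerate}
\item $U_{k_0}$ consists of the particles charged at most $w/2$ before time $t_{k_0}$. We put $h=0$ before time $t_{k_0+1}$.
\item For $k>k_0$ and $r\in I_k$, put
\begin{align*}
q_j(y,r)&=\beta^{-1}p_{r-t_{k-1}}\big(y-X_j(t_{k-1})\big)\,\one_{\{|y-X_j(t_{k-1})|\le t_k^{0.51}\}},\\
h(y,r)&=\Big(1-\sum_{j\in U^{\mathrm c}_{k-1}}q_j(y,r)\Big)_+ .
\end{align*}
\item Particle $i$ is \emph{unlucky} in step $k\ge k_0$ if it is overcharged in that step. For $k>k_0$ it is also unlucky if, during $I_k$, it meets a cooperator overcharged in step $k-1$ or $k$, or if its number of meetings with $U^{\mathrm c}_{k-1}$ is less than
\[
v\int_{I_k}\big(\beta(1-h(X_i(r),r))-\eps\big)\,dr .
\]
\item $U_{k+1}$ consists of the $i\in U_k$ that are not unlucky in step $k$ and satisfy
\[
\int_0^{t_{k+1}}h(X_i(r),r)\,dr\le a\,t_{k+1}.
\]
The other members of $U_k$ are said to be \emph{removed} at time $t_{k+1}$.
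\end{enumerate}

\begin{lemma}\label{lem:safe}
If $w\ge2\beta\bR vt_{k_0+1}$, then for all $k\ge k_0$ every member of $U_k$ is alive at time $t_k$, with wealth at least $\eta vt_k$.
\end{lemma}

\begin{proof}
For $k=k_0$ the wealth is at least $w/2\ge\eta vt_{k_0}$. Assume the statement up to $k$. By \eqref{eq:const}, a member of $U_l$ with $l\le k$ lives through step $l$ if it is not overcharged then. It also lives through step $l+1$ if it is overcharged in neither step.

So a particle $i\in U_{k+1}$ lives through step $k$. In each step $l\in(k_0,k]$, all its meetings with $U^{\mathrm c}_{l-1}$ are games, and each pays at least $\bR$. Its wealth at time $t=t_{k+1}$ is thus at least
\[
\frac w2-(\rho+\eps)v\bS t+\bR v\big(\beta(t-t_{k_0+1})-\beta at-\eps t\big)\ge\eta vt .\qedhere
\]
\end{proof}

\subsubsection{Scales and typical behavior}

Define
\[
k_{n+1}=\lceil3k_n/2\rceil,\qquad\tau_n=t_{k_n},\qquad L_n=\tau_n^{0.6},
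\]
so that $\tau_n^{3/2}\le\tau_{n+1}\le2\tau_n^{3/2}$. Put $\gamma_0=\gamma/2$ and $\gamma_{n+1}=\gamma_n+3\tau_n^{-0.1}$. We take $k_0$ so large that $\gamma_n\le\gamma$ for all $n$.

\begin{definition}
A site $x$ is \emph{$n$-bad} if $h(x,r)>\gamma_n$ for some $r\in[t_{k_n},t_{k_n+1}]$. The set $\cB_n$ of $n$-bad sites is $\cF_{\tau_n}$-measurable. Put $\pi_n=\PP(0\in\cB_n)$.
\end{definition}

The rescaled paths of all cooperators, dead or alive, define the measures
\[
\mu_{y,t}=\beta^{-1}t^{-d/2}\sum_j\delta_{((X_j(tr)-y)/\sqrt t)_{r\in[0,1]}} .
\]
We make them finite with the continuous weight $\psi(\omega)=(1+\inf_r|\omega(r)|)^{-d-1}$. Fix continuous functions $F_1=1,F_2,\dots$ on path space, bounded by $1$, that determine weak convergence of finite measures.

Write $N=\tau_{n+1}$. Let $\Omega_n$ be the event that the following three properties hold.
\begin{itemize}
\item[($\Omega1$)] Every particle $i$ that visits $B(0,N)$ before time $4N$ satisfies $\sup_{s\le t}|X_i(s)-X_i(0)|\le t^{0.51}$ for all $t\in[\tau_n,4N]$. It is not unlucky in any step $k$ with $\tau_n\le t_k\le3N$.
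\item[($\Omega2$)] For all sites $|y|\le N$ and all $r\in[t_{k_n+1},2N]$,
\[
\sum_{j\in U^{\mathrm c}_{k_n}}q_j(y,r)\ge1-\gamma_n-\tau_n^{-0.1}-p_{r-t_{k_n+1}}(\cB_n-y).
\]
\item[($\Omega3$)] For all sites $|y|\le N$, integers $t\in[\tau_n,3N]$ and indices $l\le\tau_n$,
\[
|\mu_{y,t}(\psi F_l)-\E\mu_{y,t}(\psi F_l)|\le\tau_n^{-0.1}.
\]
\end{itemize}
Call a quantity \emph{negligible} if it is at most $C_b\tau_n^{-b}$ for every $b>0$.

\begin{lemma}\label{lem:omega}
The probability that $\Omega_n$ fails is negligible.
\end{lemma}

\begin{proof}
($\Omega1$). By \eqref{eq:K}, outside a negligible event, every particle that visits $B(0,2N)$ before time $4N$ starts in $B(0,3N)$ and obeys the displacement bound. By Lemma \ref{lem:conc}, a given particle is overcharged in step $k$ with probability at most $2e^{-\sqrt{t_k}/C}$. So we may assume that none of these particles is overcharged in the relevant steps.

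Given $\cF_{t_{k-1}}$ and $X_i$, the number of meetings of $i$ with $U^{\mathrm c}_{k-1}$ during $I_k$ has mean at least
\[
v\beta\int_{I_k}(1-h(X_i(r),r))\,dr-C\sqrt{t_k},
\]
where the last term accounts for $j=i$. Lemma \ref{lem:conc} bounds the probability of too few meetings by $2e^{-\sqrt{t_k}/C}$. A union bound concludes.

($\Omega2$). Fix $y$ and $r$, and first drop the indicator from $q_j$. Given $\cF_{\tau_n}$, the terms are independent and lie in $[0,C\tau_n^{-1/2}]$. By the semigroup property, the sum of their means is
\[
\beta^{-1}\sum_{j\in U^{\mathrm c}_{k_n}}p_{r-\tau_n}(y-X_j(\tau_n))
\ge\sum_xp_{r-t_{k_n+1}}(y-x)\big(1-h(x,t_{k_n+1})\big),
\]
which is at least $1-\gamma_n-p_{r-t_{k_n+1}}(\cB_n-y)$. By Chernoff's bound, the sum falls more than $\tau_n^{-0.1}/3$ below this value with probability at most $e^{-\tau_n^{0.3}/C}$. The terms cut off by the indicator, summed over all cooperators, have negligible mean by \eqref{eq:K}.

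Take a union bound over $y$ and over a time mesh of spacing $1/\tau_n$ in each step. Intermediate times are covered because $p_{t+s}\ge e^{-ds}p_t$ and $|p_{t+s}(D)-p_t(D)|\le ds$.

($\Omega3$). The variable $\mu_{y,t}(\psi F_l)$ is a Poisson sum whose terms and variance are at most $Ct^{-d/2}$. Apply Bernstein's inequality and a union bound.
\end{proof}

\subsubsection{Healing}

The arguments of this part are deterministic, and take place on $\Omega_n$. By ($\Omega2$), for $|y|\le N$ and $r\in I_k$ with $k>k_n$ and $r\le2N$,
\begin{equation}\label{eq:star}
h(y,r)\le\gamma_n+\tau_n^{-0.1}+p_{r-t_{k_n+1}}(\cB_n-y)
+\sum_{j\in U^{\mathrm c}_{k_n}\setminus U^{\mathrm c}_{k-1}}q_j(y,r).
\end{equation}
The first two terms add up to at most $\gamma$. Call $(y,r)$ \emph{hot} if $r\in[\tau_n,2N]$ and $h(y,r)>2\gamma$.

Suppose that a particle covered by ($\Omega1$) is removed at a time $t_{k+1}\in(\tau_n,2N]$. Its average deficit is then at most $a$ at time $t_k$, and larger than $a$ at time $t_{k+1}$. Since $a>2\gamma$, \emph{it visits a hot point during $I_k$}.

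\begin{lemma}\label{lem:crude}
If $\tau_n$ is large and $\Omega_n$ holds, every hot point $(y,r)$ with $|y|\le N/2$ satisfies $\operatorname{dist}(y,\cB_n)\le Cr^{0.51}$.
\end{lemma}

\begin{proof}
Let $r\in I_k$. If $k=k_n$, then $y\in\cB_n$. If $k>k_n$ and the last sum in \eqref{eq:star} vanishes, then $p_{r-t_{k_n+1}}(\cB_n-y)>\gamma$, so $\operatorname{dist}(y,\cB_n)\le r^{0.51}$. Otherwise a removed cooperator is within $t_k^{0.51}$ of $y$ at time $t_{k-1}$. It visited a hot point in an earlier step, within distance $3t_k^{0.51}$ of $y$. We repeat the argument from that point. The distances are bounded by a geometric series, so the successive points stay in $B(0,3N/4)$.
\end{proof}

The next lemma links the particle system to Definition \ref{def:theta}. Consider a sequence of realizations, each satisfying $\Omega_n$ for some $k_0$ and $n$. In each one choose a site $|y|\le L_{n+1}$ and a time $t\le2N$, and suppose that $\tau_n\to\infty$ and $t/\tau_n\to\infty$. \emph{Rescaling at} $(y,t)$ means applying the map $(x,r)\mapsto((x-y)/\sqrt t,r/t)$. For $(\xi,s)\in\R^d\times(0,1]$, let $\bar h(\xi,s)$ be the largest subsequential limit of $h$ at points whose rescalings tend to $(\xi,s)$, with rescaled times at most $1$. The function $\bar h$ is upper semicontinuous.

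\begin{lemma}\label{lem:limit}
Let $K\subset\R^d$ be a closed set containing all limit points of rescaled $n$-bad sites, and every $\xi$ such that $(\xi,0)$ is a limit point of rescaled hot points. Then
\[
\bar h(\xi,s)\le\gamma+2\,\Q_{\xi,s}(\omega(0)\in K)+\Q_{\xi,s}\big(\cA_{s/(1+\delta)}\bar h\ge a\big).
\]
\end{lemma}

\begin{proof}
By Donsker's theorem and \eqref{eq:K}, $\E\mu_{y,t}(\psi F_l)\to\Q(\psi F_l)$. Together with ($\Omega3$) and $t/\lceil t\rceil\to1$, this shows that $\psi\mu_{y,t}\to\psi\Q$ weakly.

Take points $(x,r)$, with $r\in I_k$, that realize $\bar h(\xi,s)$. Along a subsequence, $t_{k-1}/t\to\sigma\in(0,s/(1+\delta)]$. Apply \eqref{eq:star} at these points. By (F), the term involving $\cB_n$ has upper limit at most $\Q_{\xi,s}(\omega(0)\in K)$.

Suppose that rescaled paths of members of $U^{\mathrm c}_{k_n}\setminus U^{\mathrm c}_{k-1}$ converge uniformly to a continuous path $\omega$. Along a subsequence, their rescaled removal times tend to some $s'\in[0,\sigma]$. If $s'=0$, the hot points that they visited show that $\omega(0)\in K$. If $s'>0$, Fatou's lemma gives $\int_0^{s'}\bar h(\omega(u),u)\,du\ge as'$. In both cases $\omega$ belongs to
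\[
H=\{\omega(0)\in K\}\cup\{\cA_\sigma\bar h\ge a\}.
\]
The last sum in \eqref{eq:star} is an integral against $\mu_{y,t}$. By \eqref{eq:K}, its integrand is at most $C_{\xi,s}\psi$. By (F) and the local limit theorem, its upper limit is at most
\[
\int\one_H(\omega)\,\varphi_{s-\sigma}(\xi-\omega(\sigma))\,\Q(d\omega)=\Q_{\xi,s}(H).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:heal}
There is a constant $M$ with the following property. Suppose that $\tau_n$ is large, that $\Omega_n$ holds, and that
\[
\cB_n\cap B(0,L_{n+1})\subset B(z,L_n)\qquad\text{for a site }|z|\le L_{n+1}/4 .
\]
Then every hot point $(y,r)$ with $|y|\le3L_{n+1}/4$ satisfies $|y-z|\le ML_n$ and $r\le M^2L_n^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:crude}, these hot points satisfy
\begin{equation}\label{eq:crude}
|y-z|\le L_n+Cr^{0.51}=o(L_{n+1}).
\end{equation}
Also $\sqrt N=o(L_{n+1})$. So when we rescale around $z$ or around one of these points, the sites outside $B(0,3L_{n+1}/4)$ go to infinity. We may therefore ignore them.

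\medskip\noindent\emph{Step 1: hot points stay in a parabola.}
Choose $\Lambda$ so large that $\Lambda'=\Lambda(1-(1+\delta)^{-1/2})$ satisfies $3\,\PP(\sup_{u\le1}|W_u|\ge\Lambda')<\gamma$. We claim that, for large $\tau_n$, all hot points satisfy
\begin{equation}\label{eq:parab}
|y-z|\le2L_n+\Lambda\sqrt r .
\end{equation}
If not, take counterexamples with $\tau_n\to\infty$. In each, choose a hot point $(y,t)$ that violates \eqref{eq:parab} in the earliest possible step. By \eqref{eq:crude}, $Ct^{0.51}\ge\tau_n^{0.6}$, so $t/\tau_n\to\infty$. Rescale at $(y,t)$.

Bad sites are at distance at least $\Lambda\sqrt t$ from $y$. A hot point at a time $st$ with $s\le1/(1+\delta)$ belongs to an earlier step, so it satisfies \eqref{eq:parab}. Its distance from $y$ is then at least $\Lambda(1-\sqrt s)\sqrt t\ge\Lambda'\sqrt t$. Hence Lemma \ref{lem:limit} applies with $K=\{|\xi|\ge\Lambda'\}$, and $\bar h\le2\gamma<a$ on $K^c\times(0,1/(1+\delta))$. We obtain the contradiction
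\[
2\gamma\le\bar h(0,1)\le\gamma+3\,\PP\Big(\sup_{u\le1}|W_u|\ge\Lambda'\Big)<2\gamma .
\]

\noindent\emph{Step 2: hot points disappear.}
By \eqref{eq:parab}, it suffices to bound $r/L_n^2$. If no such bound holds for large $\tau_n$, there are examples with $\tau_n\to\infty$ and hot points $(y,t)$ with $t/L_n^2\to\infty$. Rescale at $(z,t)$. By \eqref{eq:parab}, Lemma \ref{lem:limit} applies with $K=\{0\}$, and $\bar h(\xi,s)\le2\gamma$ for $|\xi|>\Lambda\sqrt s$. Moreover $\bar h(\xi_0,1)\ge2\gamma$ at any limit point $\xi_0$ of $(y-z)/\sqrt t$. Put
\[
f(\xi)=\sup_{0<s\le1}\big(\bar h(\sqrt s\,\xi,s)-\gamma\big)_+ .
\]
This function is Borel, because the supremum over $s\in[1/l,1]$ is upper semicontinuous for each $l$. It is nonzero, and it is at most $\gamma$ outside $B(0,\Lambda)$. Since $\bar h(\xi,s)\le\gamma+f(\xi/\sqrt s)$, Lemma \ref{lem:limit} and Brownian scaling give
\[
f(\xi)\le\Q_\xi(\cA f\ge a-\gamma).
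\]
As $a-\gamma>\gamma$, the event on the right forces the path to enter $B(0,\Lambda)$. So $f$ tends to $0$ at infinity. Thus $f$ is a profile of level $a-2\gamma>a_d$, which is impossible.
\end{proof}

\subsubsection{Renormalization}

\begin{proof}[Proof of Theorem \ref{thm:coex}]
\emph{Step 1: one bad region is harmless.}
Suppose that $\Omega_n$ holds and that $\cB_n\cap B(0,L_{n+1})$ is empty or has diameter at most $L_n$. We show that $0\notin\cB_{n+1}$.

Apply \eqref{eq:star} with $y=0$ and $r\in[N,(1+\delta)N]$. Every cooperator contributing to the last sum has visited a hot point in $B(0,L_{n+1}/8)$. If $B(0,L_{n+1}/4)$ contains no bad site, there is no such point, by Lemma \ref{lem:crude}. If it contains a bad site $z$, then by Lemma \ref{lem:heal} these cooperators visited $B(z,ML_n)$ by time $M^2L_n^2$. By ($\Omega3$) with $l=1$ and $t=\lceil M^2L_n^2\rceil$, there are at most $CL_n^d$ of them. In both cases the sum is at most
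\[
CL_n^dN^{-d/2}\le C\tau_n^{-0.15d}.
\]
By \eqref{eq:K}, the term involving $\cB_n$ obeys the same bound. Hence $h(0,r)\le\gamma_{n+1}$ when $k_0$ is large.

\medskip\noindent\emph{Step 2: distant sites are almost independent.}
Repeat the construction with only the particles started in $B(x,L_n/3)$. Outside a negligible event, every particle that visits $B(x,L_n)$ before time $2\tau_n$ stays within $\ell=(2\tau_n)^{0.51}$ of its starting point until then. On this event, whether $i\in U_{k+1}$ is determined by the walks, clocks, coins and earlier memberships of the particles started within $10\ell$ of $X_i(0)$. The same is true of $U_{k_0}$.

There are $O(\log\tau_n)$ steps up to time $\tau_n$, and $\ell\log\tau_n=o(L_n)$. So the two constructions agree on whether $x\in\cB_n$, and on which particles started at $x$ belong to $U_{k_n}$. For $|x-x'|>L_n$ the restricted constructions around $x$ and $x'$ are independent. With Step 1 and Lemma \ref{lem:omega}, we obtain
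\[
\pi_{n+1}\le CL_{n+1}^{2d}(\pi_n^2+e_n)\le C\tau_n^{1.8d}(\pi_n^2+e_n),
\]
where $e_n$ is negligible. For large $k_0$, the bound $\pi_n\le\tau_n^{-4d}$ therefore implies $\pi_{n+1}\le C\tau_n^{-6.2d}\le\tau_{n+1}^{-4d}$.

\medskip\noindent\emph{Step 3: the first scale.}
The sum of $q_j(0,t_{k_0+1})$ over all cooperators is a Poisson sum of mean $1-o(1)$, with terms at most $C\tau_0^{-1/2}$. It is less than $1-\gamma/2$ with negligible probability. For fixed $k_0$ it has finitely many nonzero terms, and all the corresponding particles belong to $U_{k_0}$ once $w$ is large. So, taking first $k_0$ and then $w$ large, we have $\pi_0\le\tau_0^{-4d}/2$ and Lemma \ref{lem:safe} applies. Hence $\pi_n\le\tau_n^{-4d}$ for all $n$.

\medskip\noindent\emph{Step 4: conclusion.}
With probability at least $1-C\sum_n\tau_n^{-3d}\ge1-C\tau_0^{-3}$, for every $n$ the event $\Omega_n$ holds and $B(0,L_{n+1})$ contains no $n$-bad site. By Lemma \ref{lem:crude} and ($\Omega1$), a particle started at the origin then visits no hot point at any scale, so it is never removed. If it belongs to $U_{k_0}$, it is immortal by Lemma \ref{lem:safe}. Let $w\to\infty$ and then $k_0\to\infty$. The convergence of densities follows because the number of particles at the origin is integrable.
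\end{proof}

\subsection{Phase transition and large tori}

\begin{proof}[Proof of Corollary \ref{cor:jump}]
By Lemma \ref{lem:basic}, $c_\infty=\inf_tc(t)$ is upper semicontinuous in $\bP$ at $0$, and is smallest there. This gives (ii).

For $\bP=0$, the same lemma shows that $c_\infty$ is nondecreasing and upper semicontinuous in $\beta$. Put $\beta_c=\inf\{\beta:c_\infty>0\}$. Part (i) follows from Theorems \ref{thm:ext} and \ref{thm:coex} and from $c_\infty<\beta$, once we know that $\beta_c<\infty$ for every $w$.

Fix $\beta_1>\theta_d\rho\bS/\bR$. Choose $k_0$ and a wealth $w_1$ as in Steps 3 and 4 above, for the density $\beta_1$. For $\beta>\beta_1$, split the cooperators into independent families of densities $\beta_1$ and $\beta-\beta_1$. Call a member of the first family \emph{endowed} if during $[0,\beta^{-1/2}]$ it does not move, no defector visits its site, and it has at least $w_1/\bR$ meetings with members of the second family that have not moved. An endowed cooperator owns at least $w_1$ before its first loss. The probability of being endowed tends to $1$ as $\beta\to\infty$.

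Run the construction of Section \ref{sec:coex} with the first family and with $w_1$, keeping only endowed cooperators in $U_{k_0}$. Lemma \ref{lem:safe} remains true. The other estimates use only that $U_{k_0}$ is $\cF_{\tau_0}$-measurable, translation covariant, and local in the sense of Step 2. For large $\beta$ we still have $\pi_0\le\tau_0^{-4d}$, so Step 4 gives $c_\infty>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:torus}]
(i) Each pair on the torus meets at asymptotic rate $v/m^d$. So all cooperators die almost surely if, at some time, the numbers $n_C$ and $n_D$ of living cooperators and defectors satisfy $\bR n_C<\bS n_D$. With probability tending to $1$ we have $n_D\ge\rho m^d/2$. By Lemma \ref{lem:basic} and Markov's inequality, the upper limit of the survival probability is at most $2\bR c(t)/(\rho\bS)$, for every $t$. This tends to $0$ by Theorem \ref{thm:ext}.

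(ii) Choose $k_0$ and $w$ as in the proof of Theorem \ref{thm:coex}. Let $n$ be the largest index with $\tau_n\le m$, so that $\tau_n\ge m^{2/3}/C$. Run the construction on the torus. Up to time $t_{k_n+1}$ use the same truncated kernels $q_j$, and afterwards use the untruncated kernel of the torus. By the locality shown in Step 2, the expected density of $U:=U_{k_n}$ differs from its value on $\Z^d$ by $o(1)$. Also, the probability that some site is $n$-bad is at most $Cm^d\tau_n^{-4d}=o(1)$. It remains to prove that, with probability tending to $1$, all members of $U$ are immortal.

Let $t_*$ be the first $t_k$ exceeding $m^{4d+3}$. The torus kernel is at most $C(t^{-1/2}+m^{-1})$, so Lemma \ref{lem:conc} holds with $\sqrt t+t/m$ in place of $\sqrt t$. The proof of Lemma \ref{lem:omega} then shows that, with probability tending to $1$, nobody is unlucky between $\tau_n$ and $t_*$, and $\sum_{j\in U^{\mathrm c}}q_j(y,r)\ge1-\gamma$ for all $y$ and all $r\in[t_{k_n+1},t_*]$. By induction, $h\le\gamma$ and nobody is removed during this period. So each member of $U$ owns at least $\eta vt_*$ at time $t_*$. Summing over $y$ gives $|U^{\mathrm c}|\ge(1-\gamma)\beta m^d$. We may also assume that there are at most $(\beta+\eps)m^d$ cooperators and $(\rho+\eps)m^d$ defectors.

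The number of meetings of a given pair up to time $t$ has mean $vt/m^d$. Its variance is at most $Cm^2t$, since the relaxation time of the walk is $O(m^2)$. Fix $\zeta>0$ and apply Chebyshev's inequality along a geometric sequence of times. With probability at least $1-C_\zeta m^{4d+2}/t_*$, every pair count stays within $\zeta t/m^d$ of its mean for all $t\ge t_*$. The same holds for the meetings at which the coin designates a given particle. As long as all members of $U$ are alive, each of them then has wealth at least
\[
\eta vt_*+\eta v(t-t_*)-C\zeta t
\]
at time $t\ge t_*$. For small $\zeta$ this is positive, so there is no first death in $U$.
\end{proof}

\section{Proofs on the Self-similar model}

\begin{lemma}\label{lem:cont}
For every $a\in(0,a_d)$ there is a continuous profile of level $a$.
\end{lemma}

\begin{proof}
Let $f$ be a profile of level $a'>a$. Take a continuous function $\chi$ with $\one_{(a',\infty)}\le\chi\le\one_{(a,\infty)}$, and put $F(x)=\int\chi(\cA f)\,d\Q_x$. Then $F$ tends to $0$ at infinity, and
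\[
f(x)\le F(x)\le\Q_x(\cA f>a)\le\Q_x(\cA F>a).
\]
So $F$ is a profile of level $a$.

For continuity, it suffices to show that $x\mapsto\cA f(x+W_{1-\cdot})$ is continuous in probability. The averages over $[0,s]$ with $s\le\zeta$ are bounded by $\sup_{r\le\zeta}f((x+W_{1-r})/\sqrt r)$. This tends to $0$ in probability as $\zeta\to0$, uniformly in $x$, because $f$ vanishes at infinity and $W_1$ has a bounded density. For $s\ge\zeta$, the averages at $x$ and $x'$ differ by at most
\[
\frac1\zeta\int_0^1\Big|f\Big(\frac{x+W_{1-r}}{\sqrt r}\Big)-f\Big(\frac{x'+W_{1-r}}{\sqrt r}\Big)\Big|\,dr .
\]
The mean of this bound tends to $0$ as $x'\to x$, by continuity of translations in $L^1_{\mathrm{loc}}$ and dominated convergence.
\end{proof}

\subsection{Proof of Proposition \ref{prop:theta}}

\emph{Lower bound.}
Let $g(x)=(1-|x|)_+$. The function
\[
x\longmapsto\Q_x\Big(\int_0^1g(\omega(r)/\sqrt r)\,dr>b\Big)
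\]
is lower semicontinuous, and increases to a positive limit as $b\downarrow0$. By compactness, there are $b>0$ and $p\in(0,1)$ for which it is at least $p$ on $B(0,1)$. Then $pg$ is a profile of level $pb$. Hence $a_d>0$ and $\theta_d>1$.

\medskip\noindent\emph{Upper bound.}
A continuous profile $f$ of level $a$ must satisfy $\max f>a$. Suppose that $a>7/8$, and take $b\in(3/4,2a-1)$. Let $x$ be a point of maximal norm in the compact set $\{f\ge b\}$. This set has nonempty interior, so $x\ne0$.

By the arcsine law, with probability $1/4$ we have $W_u\cdot x>0$ for all $u\in[1/2,1]$. On this event $\omega(r)=x+W_{1-r}$ satisfies $|\omega(r)|>|x|$ for $r\le1/2$, so that $f(\omega(r)/\sqrt r)<b$ at these times. Hence $\cA f\le(1+b)/2<a$ on this event. This gives $b\le f(x)\le3/4$, a contradiction. By Lemma \ref{lem:cont}, $a_d\le7/8$ and $\theta_d\le8$.

\medskip\noindent\emph{High dimension.}
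Fix $a\in(0,1)$, and let $f$ be a continuous profile of level $a$. Let $x$ have maximal norm in $\{f\ge a/2\}$, and put $e=x/|x|$. Completing the square gives
\[
|x+W_u|^2-(1-u)|x|^2\ge|W_u|^2-(W_u\cdot e)^2/u .
\]
As $d\to\infty$, $|W_u|^2/d\to u$ uniformly on $[0,1]$ in probability. So with probability $1-o(1)$ the right side is positive for all $u\in[a/2,1]$. On this event $f(\omega(r)/\sqrt r)<a/2$ for $r\le1-a/2$, and therefore $\cA f\le a$. We get $a/2\le f(x)\le o(1)$, which is impossible for large $d$. Hence $a_d\to0$. \qed

\subsection{Proof of Proposition \ref{prop:robust}}

Take a continuous profile $f$ of level $a'>a$, and put $g=(f-\zeta)_+$ with $0<\zeta<\min(a'-a,\max f)$. Then $g$ is nonzero with compact support, and $\cA f>a'$ implies $\cA g>a$.

Let $O_\eps'$ be the set of continuous paths in $O$ that satisfy $\sup_{r\le1}|\omega(r)|<1/\eps$. These sets are open, and they increase to $\{\cA g>a\}$ as $\eps\downarrow0$. The functions $x\mapsto\Q_x(O_\eps')-g(x)$ are therefore lower semicontinuous, and increase as $\eps\downarrow0$. On the support of $g$ their limit is at least $f-g=\zeta$. By compactness they are positive on this support for all small $\eps$. Outside the support there is nothing to prove. \qed

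\end{document}
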